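# A threshold for dissipation in multiplexed communication channels

Claude

*Autonomous unpublished manuscript*

## Abstract

Cells, brains and computers spend much of their energy moving information, and they often spread one signal over many physical lines. It has been unclear how much heat such inverse multiplexing can save when both the code and the receiving system are optimized. Here we study this question for energy-switching channels in which $n$ control fields ("wires") act linearly on the energies of a finite output system. The output touches one heat bath, which redraws its state from the instantaneous Gibbs distribution at rate $r$. We allow any energy landscape, any signals and any decoder of the output trajectory, and we count only the entropy produced by the output.

We find a threshold. Every information rate below $(n-1)r/2$ nats per unit time can be sustained with vanishing error and an arbitrarily small entropy production rate, provided the output size and field strength may grow. No rate above $nr/2$ can. At rates $R$ far above the threshold, the least entropy production rate is $nr\,e^{2R/nr}$ up to a universal constant factor. For $n$ independent one-wire channels, by contrast, the threshold is zero. Within this model, these results fix the number of wires needed for communication with negligible dissipation to within one.

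## Introduction

Communication accounts for a large part of the energy budget of nervous systems and of signaling within cells [1, 2]. Such systems often divide a stream of information among parallel lines, that is, they inverse multiplex. The usual explanation is that the cost of a line is convex in its load, so that many slow lines are cheaper than one fast line [1].

Tasnim, Freitas and Wolpert examined this explanation with stochastic thermodynamics [3]. In their energy-switching model, an external input shifts the energy levels of an output system coupled to a heat bath. They computed the entropy production (EP) and the single-time mutual information of particular channels, and then optimized the division of a load among independent copies.

That analysis leaves open whether inverse multiplexing is necessary. A better energy landscape, or a code that shapes its pulses and correlates its symbols, might make one wire as cheap as many. It also leaves open whether independent copies are the best use of several wires. Both questions call for a bound that holds for every code and every output system.

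We derive such a bound for the single-reservoir version of their energy-switching dynamics. The only resources held fixed are the number $n$ of wires and the relaxation rate $r$. Suitably large outputs can carry about $r/2$ nats per unit time on each wire with negligible dissipation, and no output can carry more in this way. At much higher loads the cost grows exponentially. The regime of negligible dissipation disappears if each wire drives its own separate output.

We first review earlier work and define the model. We then give a general bound on the information that an output can receive, construct a channel that operates below the threshold, and treat arbitrary energy landscapes. We finish with the consequences for inverse multiplexing. The longer proofs are in Materials and Methods.

## Background on channel capacity and dissipation

The capacity of a channel is the largest rate at which long messages can be sent with vanishing error. For a Gaussian channel of fixed bandwidth, the required signal power grows exponentially with this rate [4]. Landauer pointed out that signal power need not be dissipated, and described protocols whose dissipation vanishes in the limit of slow operation [5]. Later studies related dissipation to the speed and precision of slow signals [6], and computed the cost per bit of weak signals in specific media [2].

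The closest general result is due to Freitas, Harunari and Esposito [7], who extended the efficiency bound of Ref. [3]. If successive symbols are independent, switching is sudden and relaxation is complete, then the EP per symbol is at least the mutual information. Yadav and Wolpert obtained a related bound from mismatch costs [8]. These bounds do not involve the number of wires, and they do not cover general time-dependent codes. Indeed, Barato, Hartich and Seifert showed that EP alone does not bound the information rate between trajectories [9].

Interactions are known to reduce the dissipation of other finite-time tasks, including erasure [10]. Our construction has a similar collective character. Its exponent $(n-1)/2$ is the one familiar from the approximation of convex bodies [11].

Our upper bounds borrow two further ideas. One is Davies's weighted estimate for the heat equation [12], whose entropic form is known in the theory of Schrödinger bridges [13]. The other is the pairing of small convex regions with polar regions of reciprocal volume, as used in Ref. [14].

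## Stochastic thermodynamics of multi-wire channels

We measure energy in units of the bath temperature and information in nats. A **channel with $n$ wires** consists of a finite set $\mathcal B$ of output states, a bare energy $U:\mathcal B\to\mathbb R$, a coupling $O:\mathcal B\to\mathbb R^n$, and a bounded set of allowed fields $h\in\mathbb R^n$ containing $0$. Its Hamiltonian and Gibbs distribution are

$$
H(b|h)=U(b)-h\cdot O(b),\qquad \pi_h(b)=e^{-H(b|h)-\psi(h)},
\tag{1}
$$

where $\psi$ is the logarithm of the partition function. The output jumps from $b$ to $b'$ at rate $r\pi_{h(t)}(b')$, so its distribution obeys

$$
\dot p_t=r\,(\pi_{h(t)}-p_t).
\tag{2}
$$

These are the energy-switching rates of Ref. [3], with one reservoir and an arbitrary landscape. As there, the output has no back-action on the input, and the costs of encoding and decoding are omitted. We assume no separation of timescales.

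A code of duration $\tau$ assigns to each value of a uniformly distributed message $W$ a piecewise continuous signal $h(t)$ that vanishes outside $[0,\tau]$. The output starts in $\pi_0$, and the decoder sees its trajectory on $[0,\tau]$. The EP of a signal, including the final relaxation, is

$$
\Sigma=r\int_0^\infty\sum_b\big(\pi_{h(t)}(b)-p_t(b)\big)\ln\frac{\pi_{h(t)}(b)}{p_t(b)}\,dt .
\tag{3}
$$

The output begins and ends in $\pi_0$, so $\Sigma$ equals both the mean heat and the mean work.

A rate $R$ is *achievable at EP rate $\sigma$* if, for a fixed channel, there are codes with $\tau\to\infty$, at least $e^{R\tau}$ messages, $\langle\Sigma\rangle\le\sigma\tau$, and error probability tending to zero. Angle brackets denote expectation. Let $C_n(\sigma)$ be the supremum of achievable rates over all channels with $n$ wires. This supremum places no common bound on $|\mathcal B|$ or on the energies.

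**Theorem 1.** *For the model (1)–(3), let $n\ge1$, $\sigma>0$ and $s=\sigma/(nr)$. Then*

$$
\text{(a)}\qquad C_n(\sigma)\ge\frac{(n-1)r}{2};
$$

$$
\text{(b)}\qquad C_n(\sigma)\le nr\left[\frac12+\frac{15}{\ln(1/s)}\right]\quad\text{if } s<1;
$$

$$
\text{(c)}\qquad \frac{nr}{2}\ln(1+s)\le C_n(\sigma)\le\frac{nr}{2}\ln(1+s)+11nr .
$$

We have not optimized the numerical constants. In all proofs we choose the unit of time so that $r=1$. Terms written $O(1)$ may depend on the channel and on fixed parameters, but not on the duration or the code.

### A. A tracking bound on the channel capacity

We first express the EP in terms of the signal alone. In Eq. (3), the term containing $\ln p_t$ integrates to the total change of Shannon entropy, which is zero. In the other term, insert the solution $p_t=\int_0^\infty e^{-u}\pi_{h(t-u)}\,du$. The Shannon entropies of the Gibbs distributions cancel on integration over $t$, leaving

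$$
\Sigma=\int_{-\infty}^{\infty}c(t)\,dt,\qquad
c(t)=\int_0^\infty e^{-u}\,D(\pi_{h(t)}\|\pi_{h(t+u)})\,du ,
\tag{4}
$$

where $D$ is the relative entropy.

The trajectory can be generated by drawing samples $B_j\sim\pi_{h(t_j)}$ at the times $\Pi=(t_j)$ of a unit-rate Poisson process on $[0,\tau]$. Put $\mathcal I=I(W;(B_j)\mid\Pi)$. By data processing and Fano's inequality, an achievable rate satisfies $R\le\liminf\mathcal I/\tau$.

Now give the decoder side information $V$, generated from $W$, $\Pi$ and independent randomness. For any distributions $q_j$ determined by $(V,\Pi)$,

$$
\mathcal I\le I(W;V\mid\Pi)+\Big\langle\sum_jD(\pi_{h(t_j)}\|q_j)\Big\rangle .
\tag{5}
$$

This follows from the chain rule, since $I(W;(B_j)\mid V,\Pi)$ is at most the mean divergence of $\prod_j\pi_{h(t_j)}$ from $\prod_jq_j$.

We therefore need an economical description of the signal. We may assume that $O(\mathcal B)$ affinely spans $\mathbb R^n$. Otherwise fewer than $n$ components of the field matter, and the bounds (15) and (16) below only improve.

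Let $\psi^*$ be the Legendre transform of $\psi$, let $\mu=\nabla\psi$, and define

$$
g(z,y)=\psi^*(z)+\psi(y)-z\cdot y\ge0 .
\tag{6}
$$

This function is convex in each argument, and $D(\pi_h\|\pi_y)=g(\mu(h),y)$.

**Lemma 1.** *Fix $a>0$. Let $x_1,\dots,x_N$ be functions of $W$ with values in the convex hull of the allowed fields. There are random vectors $Z_j,Y_j$, drawn independently given $W$ from laws that depend only on $x_j$, such that*

$$
g(Z_j,x_j)\le a,\qquad
D(\pi_h\|\pi_{Y_j})\le2D(\pi_h\|\pi_{x_j})+2a\quad\text{for all }h,
\tag{7}
$$

*and such that $V=(Y_j,Z_j)_{j\le N}$ satisfies*

$$
I(W;V)\le5nN+\frac n2\sum_{j<N}\ln\!\left(1+\frac{\langle g(Z_j,x_{j+1})\rangle}{a}\right)+O(1).
\tag{8}
$$

*The last term depends only on the channel and on $a$.*

The proof is in Materials and Methods. The constant $5$ does not depend on the landscape, and this is what allows us to optimize over all outputs.

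For lower bounds we use the following form of Shannon's random coding argument, also proved there.

**Lemma 2.** *Divide time into frames of length $T$. In each frame apply a waveform $A$, drawn independently from a fixed distribution on a finite set. Let $\hat A$ be a finite-valued function of the output trajectory in that frame. Suppose $N$ frames have $\langle\Sigma\rangle\le NQ+O(1)$. Then every $R<I(A;\hat A)/T$ is achievable at every $\sigma>Q/T$, where the information is evaluated in the stationary regime.*

### B. Communication below the threshold: an output with a neutral state

We now prove Theorem 1(a). We may take $n\ge2$. The output has one neutral state, whose energy does not depend on the field, and many signal states. The sender populates one signal state, lets the probability drain back to the neutral state, and only then turns the field toward the next symbol.

For small $\delta>0$, choose

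$$
M=\lceil2^{-n}\delta^{1-n}\rceil
$$

unit vectors $o_1,\dots,o_M\in\mathbb R^n$ at mutual distances at least $\delta$. They exist because the balls of radius $2\delta$ about a maximal separated set cover the shell $1-\delta\le|z|\le1$, which occupies at least a fraction $\delta$ of the unit ball. Set

$$
K=8\delta^{-2}\ln M,\qquad T=\ln K+\ln\ln K .
$$

The neutral state has $U=0$ and $O=0$. Signal state $m$ has $U=K$ and $O=o_m$.

Fix a readout time $t_0>0$. To send a uniformly chosen symbol $A\in\{1,\dots,M\}$, apply

$$
h(t)=\big(K-\epsilon(t)\big)o_A,\qquad \epsilon(t)=t-2t_0,\qquad0\le t<T .
\tag{9}
$$

For small $\delta$ we have $t_0<T$ and $|\epsilon|\le K/2$ throughout the frame. State $A$ has energy $\epsilon$. Every other signal state has energy

$$
\epsilon+(K-\epsilon)(1-o_A\cdot o_m)\ge\epsilon+K\delta^2/4=\epsilon+2\ln M .
$$

The wrong signal states therefore have total Boltzmann weight at most $e^{-\epsilon}/M$.

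Let $\hat A$ be the output state at time $t_0$. The bath redraws the state before then with probability $1-e^{-t_0}$, and during that interval $\pi_h(A)\ge1-e^{-t_0}-1/M$. Fano's inequality gives

$$
I(A;\hat A)\ge\big(1-2e^{-t_0}-1/M\big)\ln M-\ln2 .
\tag{10}
$$

To bound the work, let $P(t)$ be the total probability of the signal states. It obeys $\dot P=w-P$, where the equilibrium probability satisfies $w(t)\le\min\{1,2e^{2t_0-t}\}$. Whatever the state at the start of the frame,

$$
\int_0^TP\,dt\le2t_0+3,\qquad P(T)\le e^{-T}\big(1+2Te^{2t_0}\big).
$$

During the ramp, each signal energy rises at speed at most $1$. At the change of symbol, it rises by at most $3K$. No work is done on the neutral state. Since $Ke^{-T}=1/\ln K$ and $T\le2\ln K$, the work per frame is at most

$$
\int_0^TP\,dt+3KP(T)\le 2t_0+6+12e^{2t_0}=:Q .
\tag{11}
$$

This bound does not depend on $\delta$. As $\delta\to0$, we have $Q/T\to0$ and $(\ln M)/T\to(n-1)/2$. Lemma 2 gives $C_n(\sigma)\ge(1-2e^{-t_0})(n-1)/2$ for every $\sigma>0$. Letting $t_0\to\infty$ proves Theorem 1(a). ∎

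The information sent per unit of EP thus diverges while the information rate stays positive. The efficiency bound of Refs. [3, 7] does not extend to shaped pulses, even at a fixed rate of communication.

### C. General landscapes at low dissipation

In the construction above, the energy that can be imposed cheaply on an old state grows exponentially with the waiting time, at rate $r$. We now show that this limits every channel.

Consider any code with $\langle\Sigma\rangle\le\sigma\tau$, and define

$$
G_t(z)=\int_0^\infty e^{-u}g\big(z,h(t+u)\big)\,du .
$$

Since $g\ge0$,

$$
G_{t+u}(z)\le e^uG_t(z)\quad(u\ge0),\qquad G_t\big(\mu(h(t))\big)=c(t).
\tag{12}
$$

For $0<\theta\le1$, define a smoothed signal

$$
x(t)=(1-\theta)h(t)+\theta\int_0^\infty e^{-u}h(t+u)\,du .
$$

Convexity gives

$$
g\big(z,x(t)\big)\le(1-\theta)g\big(z,h(t)\big)+\theta G_t(z).
\tag{13}
$$

By Eq. (6), the difference between the two sides does not depend on $z$ wherever $\psi^*$ is finite. At $z=\mu(h(t))$ this difference is at most $\theta c(t)$. Hence

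$$
\theta G_t(z)\le g\big(z,x(t)\big)+\theta c(t).
\tag{14}
$$

To prove Theorem 1(b), take $\theta=1$ and $a=\sigma$, and fix $T>0$. Place $N=\lceil\tau/T\rceil+1$ nodes at $s_j=s_1+(j-1)T$. By Eq. (4) and averaging, some offset $s_1\in[0,T)$ satisfies

$$
\sum_j\langle c(s_j)\rangle\le\sigma\tau/T .
$$

Apply Lemma 1 to $x_j=x(s_j)$. Equations (7) and (12)–(14) give

$$
g(Z_j,x_{j+1})\le G_{s_{j+1}}(Z_j)\le e^TG_{s_j}(Z_j)\le e^T\big(\sigma+c(s_j)\big).
$$

The $j$th logarithm in Eq. (8) is therefore at most $T+1+\langle c(s_j)\rangle/\sigma$. Summing,

$$
I(W;V)\le\tau\left(\frac n2+\frac{6n}T\right)+O(1).
$$

For a sample drawn at time $t$, use $\pi_{Y_j}$ as the reference in Eq. (5), where $s_j$ is the first node at or after $t$. Equations (12) and (13) give $D(\pi_{h(t)}\|\pi_{x_j})\le e^Tc(t)$. By Eq. (7), the sample contributes at most $2e^Tc(t)+2\sigma$. The samples arrive at unit rate independently of $(W,V)$, so

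$$
\frac{\mathcal I}{\tau}\le\frac n2+\frac{6n}T+4e^T\sigma+\frac{O(1)}\tau .
\tag{15}
$$

Choose $T=\frac12\ln(1/s)$. The second and third terms become $12n/\ln(1/s)$ and $4n\sqrt s$. Since $\sqrt s\,\ln(1/s)\le2/e$, Theorem 1(b) follows. ∎

### D. General landscapes at high dissipation

For the upper bound in Theorem 1(c), keep $\theta$ free and take $a=\theta\sigma$. Conditionally on $\Pi$, apply Lemma 1 at the sampling times themselves, with $x_j=x(t_j)$ and $q_j=\pi_{Y_j}$.

Equation (13) gives $D(\pi_{h(t)}\|\pi_{x(t)})\le\theta c(t)$. By Eq. (7), the second term of Eq. (5) is then at most $4\theta\sigma\tau$.

For the first term, let $Z(t)$ have the law that Lemma 1 assigns to $x(t)$, and put $\gamma(t,u)=\langle g(Z(t),x(t+u))\rangle$. The waiting time after each sample is exponential. Continuing the Poisson process beyond $\tau$ only adds a nonnegative term to Eq. (8), so

$$
I(W;V\mid\Pi)\le5n\tau+\frac n2\int_0^\tau\!dt\int_0^\infty\!du\;e^{-u}\ln\!\left(1+\frac{\gamma(t,u)}a\right)+O(1).
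$$

Equations (12) and (13) imply

$$
\gamma(t,u)\le\big\langle g(Z(t),h(t+u))\big\rangle+e^u\big\langle G_t(Z(t))\big\rangle .
$$

The average of the first term with weight $e^{-u}$ is $\langle G_t(Z(t))\rangle$. By Eq. (14), this is at most $\sigma+\langle c(t)\rangle$. Extracting a factor $e^u$ from the argument of the logarithm and applying Jensen's inequality bounds the inner integral by

$$
1+\ln\!\left(1+\frac{2(\sigma+\langle c(t)\rangle)}{\theta\sigma}\right).
$$

A second application of Jensen's inequality bounds its time average by $1+\ln(5/\theta)$. Altogether,

$$
\frac{\mathcal I}\tau\le7n+\frac n2\ln\frac1\theta+4\theta\sigma+\frac{O(1)}\tau .
\tag{16}
$$

Taking $\theta=1/(1+s)$ proves the upper bound in Theorem 1(c). The lower bound is obtained with discretized harmonic wells (Materials and Methods). ∎

### E. Unequal couplings to the bath

Reference [3] writes general rates as the product of a symmetric coupling matrix and the Gibbs weight of the destination. Our upper bounds persist when the couplings are unequal, provided they are comparable and do not depend on the input.

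**Theorem 2.** *Fix $0<\kappa\le1$. Let the jump rates be $S(b,b')\pi_{h(t)}(b')$, where $S$ is symmetric, independent of the input, and satisfies $\kappa r\le S(b,b')\le r$. Let $\sigma$ bound the EP rate of this dynamics. Then achievable rates obey the upper bounds of Theorem 1(b,c) with $\sigma$ replaced by $c_\kappa\sigma$, where $c_\kappa$ depends only on $\kappa$.*

In particular, rates above $nr/2$ require an EP rate bounded away from zero throughout this class. The proof is in Materials and Methods.

## The threshold determines how far to inverse multiplex

### Number of wires

Let $\sigma_n(R)$ be the infimum of the EP rates at which some $n$-wire channel of the model (1)–(3) achieves $R$. Theorem 1 gives

$$
\sigma_n(R)=0\quad\text{if } n>\frac{2R}r+1,\qquad\qquad
\sigma_n(R)>0\quad\text{if } n<\frac{2R}r ,
\tag{17}
$$

and, at every rate,

$$
nr\big(e^{2R/nr-22}-1\big)\le\sigma_n(R)\le nr\big(e^{2R/nr}-1\big).
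\tag{18}
$$

Inverse multiplexing is therefore necessary for cheap communication at high rates. No landscape or code avoids the exponential cost of overloading a few wires. For many wires the threshold per wire is exact: $C_n(\sigma)/n\to r/2$ whenever $n\to\infty$ and $\sigma/(nr)\to0$.

### Joint versus independent outputs

The multiplexing scheme of Ref. [3] runs independent channels side by side. Consider $n$ one-wire channels, each with its own output relaxing independently at rate $r$. Allow arbitrary landscapes, and joint encoding and decoding. Let $C_n^{\rm ind}(\sigma)$ be the supremum of achievable rates when the total EP rate is $\sigma$.

**Theorem 3.** *If $0<s=\sigma/(nr)\le e^{-4}$, then*

$$
C_n^{\rm ind}(\sigma)\le\frac{43\,nr}{\ln(1/s)} .
$$

The proof is in Materials and Methods. For any fixed $n$, this capacity vanishes as $\sigma\to0$, whereas two wires acting on one output retain a capacity of at least $r/2$. At low dissipation, separating the outputs thus loses an unbounded factor.

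At high dissipation it loses little. Applied to each wire separately, the lower bound in Theorem 1(c) shows that independent outputs come within $11nr$ of $C_n(\sigma)$.

## Discussion

In this model, the vanishing dissipation envisaged by Landauer is compatible with a finite information rate. That rate is limited by the number of wires and by the time the bath takes to empty a state. Well above the threshold, the cost takes the exponential form of Shannon's Gaussian formula, with bandwidth $nr/2$. Here that form bounds the dissipated heat, for every landscape.

The zero in Eq. (17) is an infimum over channels. For fixed $n$ and $t_0$, our construction has EP rate $O(r/\ln M)$, and it uses $M+1$ states and energies of order $M^{2/(n-1)}\ln M$. It also relies on the direct transitions between all states that Eq. (2) provides. We have not treated sparse transition networks, several reservoirs, or inputs that modulate the couplings to the bath.

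For $n\ge2$ we have not closed the gap between $(n-1)r/2$ and $nr/2$. Theorem 3 shows that the lower value is correct for $n=1$. We conjecture that it is correct for every $n$.

## Appendix: Materials and Methods

### A contraction property of the Legendre gap

The following is a form of Davies's estimate [12]. We include its proof for completeness.

**Lemma 3.** *For every $\lambda>0$, the kernel*

$$
k_\lambda(z,y)=(2\pi\lambda)^{-n/2}e^{-g(z,y)/\lambda}
$$

*defines an operator of norm at most $1$ on $L^2(\mathbb R^n)$.*

*Proof.* Since $\mathcal B$ is finite, $\psi$ is smooth and convex, with bounded gradient and Hessian. Put

$$
\varphi_0(y)=\psi(y)-\frac{|y|^2}2,\qquad
\varphi_t(z)=\inf_y\left[\varphi_0(y)+\frac{|z-y|^2}{2t}\right]\quad(0<t\le1).
$$

Then $\varphi_1\le\varphi_t\le\varphi_0$ and $\varphi_1(z)=|z|^2/2-\psi^*(z)$, so

$$
g(z,y)=\tfrac12|z-y|^2+\varphi_0(y)-\varphi_1(z).
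$$

For $t<1$ the minimization is strongly convex, and its solution satisfies $z=(1-t)y+t\nabla\psi(y)$. Thus $\varphi_t$ is smooth, has bounded Hessian locally uniformly in $t\in(0,1)$, and obeys $\partial_t\varphi+\frac12|\nabla\varphi|^2=0$.

Let $w\ge0$ be continuous with compact support. Let $v_t$ be the heat-kernel solution of $\partial_tv=\frac\lambda2\Delta v$ with $v_0=e^{-\varphi_0/\lambda}w$. Then $f_t=e^{\varphi_t/\lambda}v_t$ satisfies

$$
\partial_tf=\frac\lambda2\Delta f-\nabla\varphi\cdot\nabla f-\frac12f\Delta\varphi .
$$

The factor $e^{\varphi_t/\lambda}\le e^{\varphi_0/\lambda}$ has Gaussian decay, so we may integrate by parts. After multiplication by $f$, the last two terms form a divergence. Hence

$$
\frac d{dt}\|f_t\|_2^2=-\lambda\|\nabla f_t\|_2^2\le0 .
$$

As $t\downarrow0$, we have $\|f_t\|_2\le\|e^{\varphi_0/\lambda}v_t\|_2\to\|w\|_2$, because $e^{\varphi_0/\lambda}$ is bounded. As $t\uparrow1$,

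$$
\liminf f_t(z)\ge e^{\varphi_1(z)/\lambda}v_1(z)=\int k_\lambda(z,y)w(y)\,dy .
$$

Fatou's lemma gives the norm bound for $w$. Positivity of the kernel and density extend it to all of $L^2$. ∎

### Proof of the tracking bound (Lemma 1)

For each field $x$ define

$$
\mathcal Z(x)=\{z:g(z,x)\le a\},\qquad
\mathcal Y(x)=x+a\big(\mathcal Z(x)-\mathcal Z(x)\big)^\circ ,
$$

where $L^\circ=\{v:v\cdot z\le1\text{ for all }z\in L\}$ is the polar of $L$. The set $\mathcal Z(x)$ is a compact convex subset of the convex hull of $O(\mathcal B)$. By the spanning assumption, it contains $\mu(x)$ in its interior. Draw $Z_j$ uniformly from $\mathcal Z(x_j)$ and $Y_j$ uniformly from $\mathcal Y(x_j)$.

*Accuracy.* Let $x+v\in\mathcal Y(x)$, write $\mu=\mu(x)$, and take any $z$ with $g(z,x)<\infty$. Since $g(\mu,x)=0$, convexity shows that

$$
\mu+\frac a{a+g(z,x)}(z-\mu)\in\mathcal Z(x).
$$

It follows that $|v\cdot(z-\mu)|\le a+g(z,x)$. Therefore

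$$
\psi(x+v)-\psi(x)-v\cdot\mu=\sup_z\big[v\cdot(z-\mu)-g(z,x)\big]\le a .
$$

Substituting into Eq. (6),

$$
g(z,x+v)\le g(z,x)+a-v\cdot(z-\mu)\le2g(z,x)+2a .
\tag{19}
$$

Taking $z=\mu(h)$ proves Eq. (7).

Equation (19) also shows that all the sets $\mathcal Y(x)$ under consideration lie in one bounded set. Indeed, $x$ is bounded, and $g(\mu(0),\cdot)$ has bounded sublevel sets.

*Volume.* We use two published inequalities for the volume $|L|$ of a convex body $L\subset\mathbb R^n$. Rogers and Shephard proved $|L-L|\le\binom{2n}n|L|\le4^n|L|$ [15]. For $L=-L$, Kuperberg's bound gives $|L|\,|L^\circ|\ge\pi^n/n!$ [16]. Together with $n!\le n^n$, they imply

$$
|\mathcal Z(x)|\,|\mathcal Y(x)|\ge\left(\frac{\pi a}{4n}\right)^n .
\tag{20}
$$

*Information.* Let $u$ be the $L^2$-normalized indicator of a ball containing all the sets $\mathcal Y(x)$ and $\mathcal Z(x)$. Put

$$
\gamma_j=\langle g(Z_j,x_{j+1})\rangle,\qquad\lambda=\frac{8a}n,\qquad\lambda_j=\frac{4(\gamma_j+a)}n ,
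$$

and define

$$
q(y_1,z_1,\dots,y_N,z_N)=u(y_1)\,u(z_N)\prod_{j\le N}k_\lambda(z_j,y_j)\prod_{j<N}k_{\lambda_j}(z_j,y_{j+1}).
$$

The integral of $q$ is a matrix element, between unit vectors, of a product of the operators in Lemma 3 and their adjoints. It is therefore at most $1$. Since $q$ does not depend on the message,

$$
I(W;V)\le\big\langle D(P_{V|W}\|q)\big\rangle
=-\sum_j\big\langle\ln(|\mathcal Z(x_j)||\mathcal Y(x_j)|)\big\rangle-\langle\ln q(V)\rangle .
$$

By Eq. (19), $g(Z_j,Y_j)\le4a$ and $\langle g(Z_j,Y_{j+1})\rangle\le2(\gamma_j+a)$. Using Eq. (20), each index $j<N$ contributes at most

$$
n\ln\frac{4n}{\pi a}+\frac n2\ln\frac{16\pi ea}n+\frac n2\ln\frac{8\pi e(\gamma_j+a)}n
=\frac n2\ln(2048e^2)+\frac n2\ln\Big(1+\frac{\gamma_j}a\Big).
$$

The index $N$ and the two factors $u$ contribute $O(1)$. Since $\frac12\ln(2048e^2)<5$, Eq. (8) follows. ∎

### Proof of the coding lemma (Lemma 2)

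The waveform, readout and final output state of successive frames form a finite Markov chain. With probability $1-e^{-T}$ the bath redraws the output during a frame, which makes the final state independent of the initial one. The chain therefore has a unique stationary law and obeys the law of large numbers. Under that law every output state has positive probability, so every pair $(A,\hat A)$ that can occur has positive stationary probability.

Let $\iota(A,\hat A)=\ln[P(\hat A|A)/P(\hat A)]$ be the stationary information density. Draw $\lceil e^{RNT}\rceil$ independent codewords of $N$ frames, and choose $J$ with $RT<J<I(A;\hat A)$. Decode to the unique codeword whose summed information density exceeds $NJ$.

The transmitted codeword passes this test with probability tending to one. For any other codeword, the exponential of the sum has mean one given the readouts, so it passes with probability at most $e^{-NJ}$. The mean error $\eta_N$ therefore tends to zero.

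Codes with error at most $\sqrt{\eta_N}$ have probability at least $1-\sqrt{\eta_N}$. Since $\Sigma\ge0$, one of them has mean EP at most $(NQ+O(1))/(1-\sqrt{\eta_N})$. This is below $\sigma NT$ for large $N$. ∎

### Proof of the lower bound in Theorem 1(c)

Take any channel and a finitely supported random field $A$. Let $B\sim\pi_A$, and let $A'$ be an independent copy of $A$. Hold independent values of the field for frames of length $T$. By Eq. (4), the long-time EP rate is at most $\langle D(\pi_A\|\pi_{A'})\rangle$.

Replace every output state by $\ell$ identical copies. This changes neither that divergence nor $I(A;B)$, and it ensures that the stationary output law $\bar p=\langle\pi_A\rangle$ satisfies $\bar p\le1/\ell$.

Let $\hat A$ be the final state of the frame if it differs from the initial state, and a blank otherwise. Then

$$
P(\hat A=b\mid A)=(1-e^{-T})\,\big(1-\bar p(b)\big)\,\pi_A(b).
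$$

Each readout value makes a nonnegative contribution to the mutual information, so

$$
I(A;\hat A)\ge(1-e^{-T})(1-1/\ell)\,I(A;B).
$$

Taking $T$ small and $\ell$ large in Lemma 2, every $R<I(A;B)$ is achievable at every $\sigma>\langle D(\pi_A\|\pi_{A'})\rangle$.

Now let $\mathcal B$ be a finite cubic grid in $\mathbb R^n$, with $U(b)=|b|^2/2$ and $O(b)=b$. For a fixed law of $A$, refine and enlarge the grid. By convergence of Gaussian Riemann sums, $I(A;B)$ tends to its value for additive standard Gaussian noise, and the mean divergence tends to $\langle|A-\langle A\rangle|^2\rangle$. Finitely supported inputs with total variance below $\sigma$ approach the Gaussian capacity $\frac n2\ln(1+\sigma/n)$ [4]. ∎

### Proof of the bound for unequal couplings (Theorem 2)

The trajectory can be generated by proposing the samples $B_j$ and accepting a move $b\to b'$ with probability $S(b,b')$. Since $S$ does not depend on the input, the decoder's information is still at most $\mathcal I$. Equations (15) and (16) used only the bound on $\langle\Sigma\rangle$ for uniform couplings. It therefore suffices to show that, for each signal, this $\Sigma$ is at most $c_\kappa$ times the actual EP.

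Write $\pi=\pi_{h(t)}$. Let $p$ be the actual output distribution and let $q$ solve Eq. (2), both starting in $\pi_0$. The actual EP rate satisfies

$$
\dot\Sigma_S=\frac12\sum_{b,b'}S(b,b')(p_b\pi_{b'}-p_{b'}\pi_b)\ln\frac{p_b\pi_{b'}}{p_{b'}\pi_b}
\ge\kappa\sum_b(\pi_b-p_b)\ln\frac{\pi_b}{p_b}.
\tag{21}
$$

The master equation is $\dot p_b=\alpha_b\pi_b-\beta_bp_b$, where $\alpha=Sp$ and $\beta=S\pi$ have entries in $[\kappa,1]$. In particular $\dot p\ge\kappa\pi-p$, and hence $p\ge\kappa q$.

For each state put $x=q_b/p_b\le1/\kappa$, $y=\pi_b/p_b$ and $\eta=|\alpha_b-\beta_b|\le\min\{1,\|p-\pi\|_1\}$. Differentiation gives

$$
\sum_b(\pi_b-q_b)\ln\frac{\pi_b}{q_b}+2\frac d{dt}D(q\|p)\le\sum_bp_b\Phi,
$$

where

$$
\Phi=(y-1)\ln y+(1-x)\ln y+(y-x)\ln x+2|1-x|\big(|y-1|+\eta\big).
$$

We claim that $\Phi\le C[(y-1)\ln y+\eta^2]$. Here and below, $C$ denotes constants depending only on $\kappa$.

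Suppose $y\notin[\frac12,2]$. Then $(y-x)\ln x\le y\ln(1/\kappa)+1/e$. All terms after the first are thus at most $C(1+y+|\ln y|)\le C(y-1)\ln y$.

Suppose $y\in[\frac12,2]$. If $x\le\frac14$, then $(y-x)\ln x\le-\frac14\ln4$. If $x\ge\frac14$, then

$$
(y-x)\ln x=(1-x)\ln x+(y-1)\ln x\le-\kappa(1-x)^2+4|1-x||y-1| .
$$

In either case,

$$
\Phi\le(y-1)\ln y-\frac\kappa4(1-x)^2+C|1-x|\big(|y-1|+\eta\big).
$$

Completing the square and using $(y-1)^2\le2(y-1)\ln y$ proves the claim.

Pinsker's inequality and Eq. (21) now give $\sum_bp_b\Phi\le c_\kappa\dot\Sigma_S$. Integrating in time proves the comparison, because $D(q\|p)$ starts at zero and stays nonnegative. ∎

### Proof of the bound for independent outputs (Theorem 3)

The outputs are independent given the message. The total information is therefore at most the sum of the informations $\mathcal I$ of the separate wires, and their EPs add. We first treat one wire with $\langle\Sigma\rangle=\sigma_1\tau$. Fix $T\ge1$ and $\delta>0$, and put $d=e^{2T}\sigma_1$.

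*Nodes.* Choose a spacing uniformly in $[T,2T]$, and then an offset uniformly within one spacing, independently of everything else. Place $N=\lceil\tau/T\rceil+1$ equally spaced nodes $s_j$. Let $t^+$ be the first node at or after $t$, and put

$$
D_j=D(\pi_{h(s_j)}\|\pi_{h(s_{j+1})}),\qquad D^+(t)=D(\pi_{h(t)}\|\pi_{h(t^+)}).
$$

The spacing and the lag $t^+-t$ have densities at most $1/T$ on $[0,2T]$. Given the spacing, the nodes have intensity at most $1/T$. Equation (4) therefore gives

$$
\sum_{j<N}\langle D_j\rangle\le d\tau,\qquad\int_0^\tau\langle D^+(t)\rangle\,dt\le d\tau .
\tag{22}
$$

*Side information.* Divide an interval containing the allowed fields into consecutive cells. Choose them so that the two divergences between the endpoint distributions of a cell sum to $\delta$, or to at most $\delta$ for the last cell. There are finitely many cells because $\psi''$ is bounded. Let $V$ consist of the nodes and the indices $i_j$ of the cells containing $h(s_j)$.

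In one dimension,

$$
D(\pi_h\|\pi_{h'})=\int_h^{h'}(h'-y)\,\psi''(y)\,dy .
\tag{23}
$$

This is at least the sum of the divergences, taken in the same direction, across the cells lying between $h$ and $h'$.

Every cell except the last has a direction in which its divergence is at least $\delta/2$. Choose one such direction and call it uphill. Put $\chi_i=1$ if it is the increasing direction, and $\chi_i=-1$ otherwise. Choose either sign for the last cell, and set $\phi(i)=\sum_{k\le i}\chi_k$.

Suppose the step from $i_j$ to $i_{j+1}$ crosses $u$ strictly intermediate cells uphill and $v$ downhill. Then

$$
u\le2D_j/\delta,\qquad|i_{j+1}-i_j|\le u+v+1,\qquad\phi(i_{j+1})-\phi(i_j)\le u-v+1 .
$$

Adding the last two inequalities and summing over $j$, the potential $\phi$ telescopes:

$$
\sum_{j<N}|i_{j+1}-i_j|\le\sum_{j<N}\big(2+4D_j/\delta\big)+O(1).
$$

Describe each increment $k$ with the probability $2^{-|k|}/3$, at a cost of at most $2+|k|$ nats. With Eq. (22), this gives

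$$
I(W;V)\le\tau\left(\frac4T+\frac{4d}\delta\right)+O(1).
$$

*Reference distribution.* For a sample at time $t$, let $\pi_-$ and $\pi_+$ be the endpoint distributions of the cell recorded at $t^+$, and use $q=(\pi_-+\pi_+)/2$.

By Eq. (23), one endpoint $\pi_*$ satisfies $D(\pi_{h(t)}\|\pi_*)\le D^+(t)+\delta$. To see this, take the nearer endpoint if $h(t)$ lies outside the cell, and either endpoint otherwise. Moreover,

$$
\ln\frac{\pi_*}q\le\xi:=\frac{|\pi_+-\pi_-|}{\pi_++\pi_-}\le1 .
$$

By Pinsker's inequality, the mean of $\xi$ under $\pi_*$ is at most $\|\pi_+-\pi_-\|_1\le\sqrt\delta$. Its mean under $\pi_{h(t)}$ is larger by at most $\sqrt{D^+(t)+\delta}$. Equations (5) and (22), with Jensen's inequality, now give

$$
\frac{\mathcal I}\tau\le\frac4T+\frac{4d}\delta+d+\delta+\sqrt\delta+\sqrt{d+\delta}+\frac{O(1)}\tau .
$$

*Summing over wires.* The right side is increasing and concave in $d$. Use the same $T$ and $\delta$ for all wires. The average information rate per wire then obeys this bound with $d=e^{2T}s$.

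Choose $T=\frac14\ln(1/s)\ge1$, so that $d=\sqrt s$, and take $\delta=\sqrt d$. We obtain

$$
\frac Rn\le\frac{16}{\ln(1/s)}+9s^{1/8}\le\frac{43}{\ln(1/s)},
$$

where the last step uses $s^{1/8}\ln(1/s)\le8/e$. ∎
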